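# A Trajectory Test of Goodness of Fit in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a goodness-of-fit test that draws its power from the serial dependence of a sampler's output. The target density on $\mathbb R^d$ is known through its score. The data are one path of a stationary Langevin diffusion with an unknown invariant density. The statistic is a Stein discrepancy in which a kernel in time replaces the kernel in space. For targets with a Lipschitz score and a Cheeger inequality, a path of length $O((d+\log(1/\varepsilon))/\varepsilon^4)$ certifies the output: for every event, the test is unlikely to accept while the fraction of time spent in that event differs from its target probability by more than $\varepsilon$. No bound on the smoothness or the mixing time of the sampler is assumed. For Gaussian targets, the order $d/\varepsilon^4$ is optimal whenever $\varepsilon$ is at least inverse polynomial in $d$. With independent observations no finite sample suffices, and the cost of thinning is exponential in the thinning interval. We also give polynomial-cost certificates for Barker, binary Gibbs and small-step random-walk Metropolis samplers.

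## 1 Introduction

A goodness-of-fit test asks whether observations with law $q$ follow a target $p$. When $p$ is known only up to normalisation, Stein's method allows this question to be addressed through the score $\nabla\log p$ at the observations. Gorham and Mackey (2015) built a measure of sample quality in this way. Chwialkowski, Strathmann and Gretton (2016), and independently Liu, Lee and Jordan (2016), obtained a test from the kernel Stein class of Oates et al. (2017). Chwialkowski et al. allow correlated observations, because a main aim of their work is to certify the output of Markov chain Monte Carlo (MCMC). Liu, Mackey and Oates (2026) survey later developments.

Two obstacles separate such a test from a certificate. First, no test based on independent observations is uniformly consistent in total variation (Barron, 1989). Even for $\beta$-Hölder densities, detecting a discrepancy $\varepsilon$ takes order $\varepsilon^{-2-d/(2\beta)}$ observations (Arias-Castro et al., 2018). The minimax theory of kernel Stein tests likewise requires regularity of $q/p$ (Hagrass et al., 2024). Second, the theory for correlated observations assumes a mixing rate for the very sampler under suspicion. Dependence is treated as a nuisance, to be reduced by thinning and corrected by a wild bootstrap.

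Our main contribution is to show that, for reversible samplers with known noise, the unthinned trajectory removes both obstacles. Fine structure in $q$ is invisible to independent observations, but it slows the sampler down. By reversibility, the past and the future of the path are two independent runs from the present state. Correlating them measures a Stein discrepancy over a whole first-order Sobolev ball, and we prove that this discrepancy dominates total variation with no dimensional factor. The fluctuations of the statistic are forward and backward martingales, so they can be controlled without mixing. The resulting test has optimal path length.

Several lines of work use dynamics for inference. Hansen and Scheinkman (1995) derive moment conditions from forward and reverse generators, and Martin et al. (2026) give an asymptotic test for stationary densities. Continuous observation is known to improve invariant density estimation, but the multivariate rates depend on smoothness and deteriorate with dimension (Dalalyan and Reiß, 2007; Strauch, 2018). Identity tests for transition matrices need path lengths at least linear in the number of states (Daskalakis et al., 2018; Wolfer and Kontorovich, 2020); Sethi et al. (2026) study sequential tests for finite chains. Closest in spirit are tests with conditional sampling oracles (Canonne et al., 2015; Blanca et al., 2023), which escape the curse of dimensionality on discrete spaces by choosing their queries. Our tests only observe the sampler. Gaitonde et al. (2025) show a related computational advantage of trajectories in learning Markov random fields.

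Our proofs use the resolvent method of Kipnis and Varadhan (1986) and the forward–backward decomposition of Lyons and Zheng (1988). The discrepancy is a relative of those studied by Ledoux, Nourdin and Peccati (2015) and Courtade et al. (2019). Step 2 in the proof of Theorem 2.1 adapts the semigroup estimate of Ledoux et al. Their entropy bound contains a logarithm of the Fisher information of $q$, which we have to avoid. The lower bound uses the second moment method (Ingster and Suslina, 2003).

The results cover samplers that satisfy detailed balance for a possibly wrong energy, such as a surrogate posterior or a miscalibrated physical device. They do not cover non-reversible approximations such as austerity MCMC or finite-step stochastic gradient Langevin dynamics.

**Paper outline.** Section 2 defines the test and states the main results, which are proved in Section 3. Section 4 treats thinning and discrete-time samplers, with proofs in the Appendix.

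## 2 Test Definition: Statistic and Threshold

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mu(f)=\int f\,d\mu$, and $\mathrm{TV}(\mu,p)=\sup_{0\le f\le1}|\mu(f)-p(f)|$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.1 Stein Operator in Sobolev Space

The target $p$ is a positive density on $\mathbb R^d$. We assume that its score $s=\nabla\log p$ is $1$-Lipschitz, and that for some $\kappa\ge1$ and all smooth bounded $f$,
$$\int|f-p(f)|\,dp\le\kappa\int|\nabla f|\,dp. \tag{1}$$
An $L$-Lipschitz score is reduced to this case by replacing the path $Z_t$ with $\sqrt L\,Z_{t/L}$. For a strongly log-concave target, one can take $\kappa^2$ to be a constant times the condition number. More generally, (1) follows from a Poincaré inequality, with no dimensional factor (Ledoux, 2004).

For vector fields $\phi,\psi$, put
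$$\mathcal T_p\phi=\operatorname{div}\phi+s\cdot\phi,\qquad \Gamma(\phi,\psi)=\phi\cdot\psi+\sum_{i,j}\partial_j\phi_i\,\partial_j\psi_i,\qquad \Gamma(\phi)=\Gamma(\phi,\phi).$$
The Stein operator $\mathcal T_p$ acts on matrices row by row, and $(\nabla\phi)_{ij}=\partial_j\phi_i$. The Langevin generator is $L_p=\mathcal T_p\nabla$. We define $\mathcal T_q$ and $L_q$ in the same way.

For a probability measure $\mu$, let
$$S^2(\mu)=\sup_{\phi\in C_c^\infty}\mu\big(2\mathcal T_p\phi-\Gamma(\phi)\big).$$
Thus $S(\mu)$ is the Stein discrepancy over the Sobolev ball $\{\mu(\Gamma(\phi))\le1\}$. Let $S_1^2(\mu)$ be the same supremum restricted to $\mathcal B=\{\phi\in C_c^\infty:\sup\Gamma(\phi)\le1\}$.

**Theorem 2.1.** *Every probability measure $\mu$ on $\mathbb R^d$ satisfies $\mathrm{TV}(\mu,p)\le C\kappa\,S_1(\mu)\le C\kappa\,S(\mu)$.*

### 2.2 Testing from a Trajectory

Let $q$ be any smooth positive probability density. Smoothness serves only to define the process, and no bound on $q$ or its derivatives is used. We observe
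$$dZ_t=\nabla\log q(Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0\sim q,\qquad 0\le t\le T. \tag{2}$$
Since $q$ has finite mass, this process is non-explosive, stationary and reversible (Fukushima et al., 2011). A bar denotes a time average, $\bar f=T^{-1}\int_0^Tf(Z_t)\,dt$.

The statistic correlates past and future residuals:
$$A_t=-\int_0^te^{-(t-u)}\big(dZ_u+s(Z_u)\,du\big),\qquad D_T=\frac1T\int_0^TA_t\cdot\big(dZ_t-s(Z_t)\,dt\big).$$
Integration by parts and Itô's formula remove the stochastic integrals:
$$\begin{aligned}
A_t&=-e^{-t}(Z_t-Z_0)-\int_0^te^{-(t-u)}\big(Z_t-Z_u+s(Z_u)\big)\,du,\\
D_T&=d-\frac1T\int_0^T\big(|A_t|^2+2A_t\cdot s(Z_t)\big)\,dt-\frac{|A_T|^2}{2T}.
\end{aligned} \tag{3}$$
The statistic can therefore be computed in one pass with $O(d)$ memory.

A formal calculation, not used in the proofs, explains the definition. Let $v=\nabla\log(q/p)$. Given the past, the forward residual has mean $v(Z_t)dt$. Given the future, the backward residual has mean $v(Z_u)du$. The long-run mean of $D_T$ is thus
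$$\langle v,(1-L_q)^{-1}v\rangle_{L^2(q)}=S^2(q).$$
This is a kernel Stein discrepancy whose kernel is the unknown resolvent of the sampler itself. The weight $e^{-|t-u|}$ that produces it is the covariance of a sign-flip process, the continuous-time form of the wild bootstrap process of Chwialkowski et al.

**Definition 2.2.** A test *certifies at $(\varepsilon,\delta)$* over a class of samplers if it has two properties.

- *Level.* It rejects the correct sampler with probability at most $\delta$.
- *Soundness.* For every sampler in the class and every measurable $f$ with values in $[0,1]$,
$$\mathbb P\big(\text{accept and }|\bar f-p(f)|>\varepsilon\big)\le\delta.$$

The test does not know $f$. Soundness accounts for both the bias of the sampler and its Monte Carlo error.

Fix $\varepsilon,\delta\in(0,1/2)$ and $T\ge1$. The procedure is as follows.

1. Set $\gamma=c_0\varepsilon^2/\kappa^2$ and $R^2=C_1(d+\log(T/\delta))$.
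2. Compute $D_T$ from (3).
3. Accept if $D_T\le\gamma$ and $\sup_{t\le T}|s(Z_t)|\le R$. Otherwise reject.

**Theorem 2.3.** *There are universal constants $c_0,C_1,C_2$ such that, if*
$$T\ge C_2\,\kappa^4\,\frac{d+\log(T/\delta)}{\varepsilon^4}\,\log\frac1\delta,$$
*the test certifies at $(\varepsilon,\delta)$ over all samplers (2), the correct sampler being $q=p$. In particular, for every $q$,*
$$\mathbb P(\text{reject})\ge\mathrm{TV}(q,p)-\varepsilon-\delta.$$
*If $\mathrm{TV}(q,p)>2\varepsilon$ and $L_q$ has spectral gap $1/t_q$, then $\mathbb P(\text{accept})\le\delta+t_q/(2\varepsilon^2T)$.*

Mixing enters only the last assertion, where one must exclude modes of $q$ that the path never visits. If $Z_0$ has density at most $M$ with respect to $q$, the two error probabilities in Definition 2.2 grow by at most a factor $M$. Replacing $\delta$ with $\delta/M$ therefore covers burn-in, at a cost polynomial in $\log M$.

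The path length is optimal even against rapidly mixing alternatives. For $p=\mathcal N(0,I_d)$, let $\mathcal Q_\varepsilon$ be the set of smooth densities with $\frac12\le q/p\le\frac32$ and $\mathrm{TV}(q,p)\ge\varepsilon$. These all have $t_q\le3$. The *risk* of a test is its type I error plus its largest type II error over $\mathcal Q_\varepsilon$.

**Theorem 2.4.** *Let $p=\mathcal N(0,I_d)$. For every $a\ge1$ there are $c_a,d_a>0$ with the following property. If $d\ge d_a$, $d^{-a}\le\varepsilon\le c_a$ and $T\le c_ad/\varepsilon^4$, then every test based on $(Z_t)_{t\le T}$ has risk at least $1/2$.*

In this range, the minimax path length is therefore of order $d/\varepsilon^4$.

## 3 Proofs of the Main Results

### 3.1 Stein Operator in Sobolev Space

**Proof of Theorem 2.1.** We may assume $S_1(\mu)<1$. Fix $\eta\in(S_1(\mu),1]$. We show that $\mathrm{TV}(\mu,p)\le C\kappa\eta$.

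*Step 1: a divergence equation.* For nonzero $\phi\in C_c^\infty$, insert $t\phi$ in the definition of $S_1$, with $t=\min\{\eta\,\mu(\Gamma(\phi))^{-1/2},(\sup\Gamma(\phi))^{-1/2}\}$. This gives
$$\mu(\mathcal T_p\phi)\le\eta\,\mu(\Gamma(\phi))^{1/2}+\tfrac12\eta^2\sup\Gamma(\phi)^{1/2}.$$
By the Hahn–Banach theorem on $L^2(\mu)\times C_0$, there are a function $w$ and a measure $\nu$, with values in $\mathbb R^{d\times d}\times\mathbb R^d$, such that
$$\mu(\mathcal T_p\phi)=\int(\nabla\phi,\phi)\cdot(w\,d\mu+d\nu),\qquad \mu(|w|^2)\le\eta^2,\qquad |\nu|(\mathbb R^d)\le\tfrac12\eta^2. \tag{4}$$

We regularise in three stages. First, convolve $\log p$ with a narrow symmetric mollifier. This changes $\log p$ and $s$ by uniformly small amounts, keeps $s$ $1$-Lipschitz, makes all derivatives of $s$ bounded, and preserves (1) with constant $4\kappa$. Second, multiply $\mu$, $w\mu$ and $\nu$ by a wide smooth cutoff. Third, convolve them with a narrow mollifier and renormalise.

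Each operation preserves the identity in (4) up to a term that involves $\phi$ but not $\nabla\phi$. The masses of these terms are controlled, respectively, by the change in $s$, the gradient of the cutoff, and the mollifier radius. They can be made arbitrarily small, and we absorb them into $\nu$. By Jensen's inequality, convolution does not increase $\mu(|w|^2)$. Since total variation is weakly lower semicontinuous, it suffices to treat the regularised objects.

Now $r=d\mu/dp$ and $(m,g)=wr+d\nu/dp$ are smooth and compactly supported. Put
$$\rho=1+r,\qquad \sigma=\sqrt{\rho^2+|m|^2+|g|^2},\qquad b=\sigma-\rho.$$
Then $0\le b\le\frac12|w|^2r+|d\nu/dp|$. Integrating by parts in (4), we obtain
$$\nabla\rho=\mathcal T_pm-g,\qquad p(b)\le2\eta^2.$$

*Step 2: evolving the equation.* Let $P_t=e^{tL_p}$ act entrywise, and write $\rho_t,m_t,\sigma_t,b_t$ for the images under $P_t$. These are bounded with bounded derivatives, and $p$ has all moments by (1). This justifies the integrations by parts below. Define
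$$g_t=\mathcal T_pm_t-\nabla\rho_t,\qquad N_t(f)^2=\int\frac{|f|^2}{\sigma_t}\,dp.$$
Then $g_0=g$ and $N_0(m)^2+N_0(g)^2\le2p(b)\le4\eta^2$.

For $0<u\le1$, any field $f$ and any matrix field $F$, we claim that
$$N_{t+u}(P_uf)\le N_t(f),\qquad N_{t+u}(P_u\mathcal T_pF)\le\sqrt{2/u}\;N_t(F). \tag{5}$$
The first bound follows from $|P_uf|^2\le P_u(|f|^2/\sigma_t)\,\sigma_{t+u}$. For the second, let $H=-\nabla s$, so that $-I\preceq H\preceq I$. The reverse Poincaré inequality gives $(1-e^{-2u})|\nabla P_uf|^2\le P_u(f^2)$ for scalar $f$ (Bakry et al., 2014, Theorem 4.7.2). Summing it over the coordinates of a vector field $\phi$ yields
$$\int\phi\cdot P_u\mathcal T_pF\,dp=-\int\nabla P_u\phi\cdot F\,dp\le\sqrt{2/u}\;N_t(F)\Big(\int|\phi|^2\sigma_{t+u}\,dp\Big)^{1/2}.$$
The claim follows by duality.

The commutation rules $\nabla L_pf=L_p\nabla f-H\nabla f$ and $L_p\mathcal T_pF=\mathcal T_p(L_pF-FH)$ give
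$$\begin{aligned}
\nabla\rho_t&=P_t(\mathcal T_pm-g)-\int_0^tP_{t-u}(H\nabla\rho_u)\,du,\\
g_t&=P_tg+\int_0^tP_{t-u}\big(\mathcal T_p(m_uH)+H\nabla\rho_u\big)\,du.
\end{aligned}$$
Apply (5) and Gronwall's lemma to the first formula, and then (5) to the second. For $0<t\le1$ we get
$$N_t(\nabla\rho_t)\le C\eta\,t^{-1/2},\qquad N_t(g_t)\le C\eta. \tag{6}$$
Since $p(\rho_1)=2$ and $p(\sigma_1)\le4$, inequality (1) and Cauchy–Schwarz imply
$$p(|\rho_1-2|)\le C\kappa\eta. \tag{7}$$

*Step 3: small times.* The first bound in (6) is not square integrable at $t=0$. We improve it on the set
$$K_t=\{b_t\le1/18,\ \rho_t\le3\}.$$
Write $(\rho_t,m_t)=\lambda_t\omega_t$, where $\lambda_t>0$ and $\omega_t=(\alpha_t,\Omega_t)$ has norm one. By Jensen's inequality, $1\le\rho_t\le\lambda_t\le\sigma_t=\rho_t+b_t$. Hence $1-\alpha_t\le b_t$ and $|\Omega_t|^2\le2b_t$.

The chain rule gives $(L_p-\partial_t)\lambda_t=\lambda_t|\nabla\omega_t|^2$. Therefore
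$$\int_0^1p(|\nabla\omega_t|^2)\,dt\le p(\lambda_0)-p(\lambda_1)\le p(\sigma)-p(\rho)\le2\eta^2.$$
For a vector field $u$, integration by parts gives
$$p\big((\mathcal T_pu)^2\big)=p\Big(\sum_{i,j}\partial_iu_j\,\partial_ju_i+u\cdot Hu\Big)\le p(\Gamma(u)).$$
Applied to the rows of $\Omega_t$, this shows that $\int_0^1p(|\mathcal T_p\Omega_t|^2)\,dt\le6\eta^2$.

The definition of $g_t$ can be rewritten as
$$(\alpha_tI-\Omega_t)\nabla\lambda_t=\lambda_t(\mathcal T_p\Omega_t-\nabla\alpha_t)-g_t.$$
On $K_t$ we have $\alpha_t\ge17/18$, $|\Omega_t|\le1/3$ and $\lambda_t\le\sigma_t\le4$. The matrix on the left then has an inverse of operator norm at most $2$. As $\rho_t=\lambda_t\alpha_t$, on $K_t$ we obtain
$$|\nabla\rho_t|\le C\big(|\mathcal T_p\Omega_t|+|\nabla\omega_t|+|g_t|/\sqrt{\sigma_t}\big).$$
Together with (6), this proves
$$\int_0^1\int_{K_t}|\nabla\rho_t|^2\,dp\,dt\le C\eta^2. \tag{8}$$

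*Step 4: stopping.* Let $X$ be the stationary diffusion with generator $L_p$. Both $Q_u=\rho_{1-u}(X_u)$ and $b_{1-u}(X_u)$ are continuous martingales on $[0,1]$. Let $\mathcal E$ be the event that the second is ever at least $1/18$. Doob's inequality gives $\mathbb P(\mathcal E)\le36\eta^2$.

Let $\tau$ be the first time that $b_{1-u}(X_u)\ge1/18$ or $Q_u\ge3$, with $\tau=1$ if there is none. By Itô's isometry and (8), $\mathbb E(Q_\tau-Q_0)^2\le C\eta^2$. Outside $\mathcal E$, either $\tau=1$ or $Q_\tau\ge3$. Since $Q_1\ge1$, it follows that
$$(2-Q_1)_+\le\mathbf 1_{\mathcal E}+|Q_\tau-2|.$$
The left side has expectation $p((1-r)_+)=\mathrm{TV}(\mu,p)$. By (7), the right side has expectation at most $C\kappa\eta$. ∎

### 3.2 Testing from a Trajectory

The reversed path $\hat Z_t=Z_{T-t}$ solves (2) with a Brownian motion $\hat B$ in its own filtration. For a vector field $g$, put
$$M(g)=\sqrt2\int_0^Tg(Z_t)\cdot dB_t,\qquad \hat M(g)=\sqrt2\int_0^Tg(\hat Z_t)\cdot d\hat B_t.$$
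The first lemma is the Lyons–Zheng decomposition.

**Lemma 3.1.** *For every $C^1$ vector field $g$,*
$$\int_0^T\mathcal T_qg(Z_t)\,dt=-\tfrac12\big(M(g)+\hat M(g)\big).$$
*Moreover, $O_j=\sup_{j\le t\le j+1}|Z_t-Z_j|$ satisfies $\mathbb Ee^{cO_j^2}\le e^d$, whatever $q$ is.*

*Proof.* The Stratonovich integral of $g$ along $Z$ equals $\int_0^T\mathcal T_qg(Z_t)dt+M(g)$. Along $\hat Z$ it has the opposite value and equals $\int_0^T\mathcal T_qg(Z_t)dt+\hat M(g)$. Adding proves the identity. Subtracting the forward and reversed equations gives
$$\sqrt2\,(Z_t-Z_u)=(B_t-B_u)-(\hat B_{T-u}-\hat B_{T-t}). \tag{9}$$
The moment bound follows from the one for Brownian motion, by Cauchy–Schwarz and stationarity. ∎

The second lemma takes the place of a mixing assumption. For an event $\mathcal A$ of positive probability, define a probability measure by $\mu_{\mathcal A}(f)=\mathbb E[\bar f\mid\mathcal A]$.

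**Lemma 3.2.** *Let $\mathbb P(\mathcal G)\ge1-\delta/2$. Suppose $\mathrm{TV}(\mu_{\mathcal A},p)\le\varepsilon$ for every $\mathcal A\subset\mathcal G\cap\{\text{accept}\}$ with $\mathbb P(\mathcal A)>\delta/4$. Then the soundness inequality holds.*

*Proof.* The event $\mathcal G\cap\{\text{accept},\ \bar f-p(f)>\varepsilon\}$ has probability at most $\delta/4$, since otherwise it would contradict the hypothesis. The same holds with the opposite sign. ∎

**Proof of Theorem 2.3.** Put $\zeta=R\sqrt{\log(1/\delta)/T}$. We choose $c_0\le1$ first, then $C_1$, and then $C_2$, so that $\zeta/\gamma$ is as small a constant as we wish. For any continuous local martingale $M$ starting from zero, the exponential supermartingale shows that, with probability at least $1-\delta/8$,
$$M_T\le\frac{\zeta}{2R^2}\langle M\rangle_T+4\zeta T. \tag{10}$$

Extend $Z$ to all $t\ge0$, with filtration $(\mathcal F_t)$, and set
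$$\Xi=\max_{0\le j\le T}\ \sum_{i\ge0}2^{-i-1}O_{j+i}.$$
Lemma 3.1 and Jensen's inequality give $\mathbb Ee^{c\Xi^2}\le(T+1)e^d$. By Doob's inequality, for large $C_1$ the event
$$\mathcal G_0=\Big\{\Xi\le R/4,\ \sup_t\mathbb E[\Xi\mid\mathcal F_t]\le R/4\Big\}$$
has probability at least $1-\delta/4$. On this event, $\max_{j\le T}O_j\le R/2$.

*Level.* Let $q=p$. Integrating $p(x+\theta)\ge p(x)e^{\theta\cdot s(x)-|\theta|^2/2}$ gives $p(e^{\theta\cdot s})\le e^{|\theta|^2/2}$. Averaging over $\theta\sim\mathcal N(0,I/2)$ yields
$$p(e^{|s|^2/4})\le2^{d/2}. \tag{11}$$
Thus $\max_{j\le T}|s(Z_j)|\le R/2$ with probability at least $1-\delta/8$. On $\mathcal G_0$ we then have $|s(Z_t)|\le R$ for all $t\le T$, and $|A_t|\le CR$ by (3). Finally, $TD_T=\sqrt2\int_0^TA_t\cdot dB_t$, so (10) gives $D_T\le C\zeta\le\gamma$. The total failure probability is less than $\delta$.

*Soundness, step 1: a corrector.* Let $q$ be arbitrary. Let $\tilde s$ be the projection of $s$ onto the ball of radius $R$, and define $\tilde A,\tilde D_T,\tilde{\mathcal T}$ using $\tilde s$ in place of $s$. When the test accepts, $\tilde s=s$ along the observed path.

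The functional $\phi\mapsto q(\tilde{\mathcal T}\phi)$ is bounded for the norm $q(\Gamma(\phi))^{1/2}$. By the Riesz representation theorem, there is a field $\psi$ with $q(\Gamma(\psi))<\infty$ and $q(\Gamma(\psi,\phi))=-q(\tilde{\mathcal T}\phi)$ for all $\phi\in C_c^\infty$. It solves
$$\psi-L_q\psi=\nabla\log q-\tilde s.$$
The right side is locally Lipschitz, so $\psi\in C^2$ by interior elliptic regularity.

Put $J=I+\nabla\psi$. Itô's formula gives
$$dZ_t-\tilde s(Z_t)\,dt=\psi(Z_t)\,dt-d\psi(Z_t)+\sqrt2\,J(Z_t)\,dB_t. \tag{12}$$
For every $C^1$ field $\phi$, the product rule gives
$$\tilde{\mathcal T}\phi=-\Gamma(\phi,\psi)+\mathcal T_q(J^\top\phi). \tag{13}$$

Integrate (12) against $e^{-(u-t)}$ over $u\in[t,\infty)$. Since $\psi,J\in L^2(q)$, the boundary term at infinity vanishes and the stochastic integral has conditional mean zero. Hence
$$\psi(Z_t)=\mathbb E\Big[\int_t^\infty e^{-(u-t)}\big(Z_u-Z_t-\tilde s(Z_u)\big)\,du\ \Big|\ \mathcal F_t\Big].$$
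It follows that $|\psi(Z_t)|\le R+C\,\mathbb E[\Xi\mid\mathcal F_t]$ for $t\le T$. Using also (3), on $\mathcal G_0$ we have
$$\sup_{t\le T}\big(|\psi(Z_t)|+|\tilde A_t|\big)\le CR. \tag{14}$$

*Step 2: the statistic measures the energy of the corrector.* We have $d\tilde A=-\tilde A\,dt-dZ-\tilde s\,dt$, and $\sum_id\langle\tilde A_i,\psi_i(Z)\rangle=-2\operatorname{div}\psi\,dt$. Take the inner product of (12) with $\tilde A$, and expand $d(\tilde A\cdot\psi)$:
$$\tilde A\cdot(dZ-\tilde s\,dt)=-d(\tilde A\cdot\psi)-(\tilde{\mathcal T}\psi+\mathcal T_q\psi)\,dt+\sqrt2\,(J^\top\tilde A-\psi)\cdot dB.$$
Put $G=\overline{\Gamma(\psi)}$. Using (13) with $\phi=\psi$, and then Lemma 3.1, we obtain the pathwise identity
$$T(\tilde D_T-G)=\tfrac12(M+\hat M)(J^\top\psi+\psi)+\sqrt2\int_0^T(J^\top\tilde A-\psi)\cdot dB-\tilde A_T\cdot\psi(Z_T).$$

The right side consists of one forward local martingale, one backward local martingale and a boundary term. By (14), on $\mathcal G_0$ each bracket is at most $CR^2T(1+G)$, and the boundary term has modulus at most $CR^2$. Apply (10) to the negatives of the two local martingales. This gives an event $\mathcal G\subset\mathcal G_0$, of probability at least $1-\delta/2$, on which
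$$G\le\tilde D_T+C\zeta(1+G).$$
Consequently $G\le2\gamma$ on $\mathcal G\cap\{\text{accept}\}$.

*Step 3: conditioning.* Let $\mathcal A\subset\mathcal G\cap\{\text{accept}\}$ have probability greater than $\delta/4$, and let $\phi\in\mathcal B$. We have $-2\Gamma(\phi,\psi)-\Gamma(\phi)\le\Gamma(\psi)$. By (13) and Lemma 3.1, on $\mathcal A$,
$$\overline{2\mathcal T_p\phi-\Gamma(\phi)}\le2\gamma-\frac1T(M+\hat M)(J^\top\phi).$$
Let $N$ be either $M(J^\top\phi)$ or $\hat M(J^\top\phi)$. On $\mathcal A$ its bracket is at most $4T(1+G)\le12T$. For every real $\theta$, Jensen's inequality gives
$$\exp\big(\theta\,\mathbb E[N\mid\mathcal A]-6\theta^2T\big)\le\mathbb E\big[e^{\theta N-\theta^2\langle N\rangle/2}\mid\mathcal A\big]\le4/\delta.$$
Optimising over $\theta$ shows that $|\mathbb E[N\mid\mathcal A]|\le C\zeta T$.

Taking the supremum over $\phi$, we get $S_1^2(\mu_{\mathcal A})\le3\gamma$. For small $c_0$, Theorem 2.1 yields $\mathrm{TV}(\mu_{\mathcal A},p)\le\varepsilon$. Lemma 3.2 now proves soundness.

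*Power.* Take $f=\mathbf 1\{q>p\}$. By soundness,
$$\mathrm{TV}(q,p)=\mathbb E[\bar f-p(f)]\le\varepsilon+\delta+\mathbb P(\text{reject}).$$
If $\mathrm{TV}(q,p)>2\varepsilon$, then $\bar f$ is more than $\varepsilon$ away from at least one of $p(f)$ and $q(f)$. The last assertion follows from soundness, Chebyshev's inequality and $\operatorname{Var}\bar f\le t_q/(2T)$. ∎

**Remark 3.3 (finitely many observations).** The test can be computed from observations at spacing $\Delta$, by inserting the piecewise constant path in (3). Suppose that
$$\Delta\big(d+\log(T/(\Delta\delta))\big)\le c\gamma^2/R^2.$$
By (9), outside an event of probability $\delta$, the event $\mathcal G_0$ holds and the two paths differ uniformly by at most a small constant times $\gamma/R$. If either path passes the bound on $|s|$, then (3) shows that the two statistics differ by at most $\gamma/2$. After adjusting constants, the level proof works with thresholds $(\gamma/2,R/2)$, and the soundness proof with $(2\gamma,2R)$. Theorem 2.3 therefore holds with error $2\delta$ and polynomially many score evaluations, however rough $q$ is.

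### 3.3 Optimality

**Proof of Theorem 2.4.** Fix an odd integer $k\ge8a+7$. Constants in this proof may depend on $k$.

*The prior.* Let $\Theta\in(\mathbb R^d)^{\otimes k}$ be a standard Gaussian tensor conditioned on
$$\sup_{|x_1|,\dots,|x_k|\le1}|\langle\Theta,x_1\otimes\dots\otimes x_k\rangle|\le C\sqrt d.$$
A union bound over nets shows that this event has probability at least $1/2$ for large $C$. The conditioned law is symmetric and rotation invariant. It is also $1$-strongly log-concave, so $\mathbb Ee^{F-\mathbb EF}\le e^{\operatorname{Lip}(F)^2/2}$ for Lipschitz functions $F$ of $\Theta$ (Bakry et al., 2014).

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Put
$$h_\Theta(x)=d^{-k/2}\langle\Theta,x^{\otimes k}\rangle,\qquad g_\Theta(x)=\chi(|x|^2/d)\tanh h_\Theta(x),\qquad q_\Theta=(1+\theta g_\Theta)\,p,$$
with $0<\theta\le1/2$. The function $g_\Theta(x)$ is odd in $x$ and in $\Theta$. In particular, $q_\Theta$ is a probability density.

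On $|x|\le2\sqrt d$ we have $|\nabla h_\Theta|\le C|x|/\sqrt d$ and $\|\nabla^2h_\Theta\|_{\rm op}\le C/\sqrt d$. Also $x\cdot\nabla h_\Theta=kh_\Theta$, and $u\tanh'u$ is bounded. Therefore
$$|\nabla g_\Theta|\le C\min(1,|x|/\sqrt d),\qquad |x\cdot\nabla g_\Theta|\le C,\qquad |L_pg_\Theta|\le C\sqrt d. \tag{15}$$
For any tensor $U$, Cauchy–Schwarz gives
$$\int\langle U,x^{\otimes k}\rangle^2dp\le|U|^2\Big(\iint(x\cdot y)^{2k}\,dp\,dp\Big)^{1/2}\le Cd^{k/2}|U|^2.$$
Hence $\Theta\mapsto g_\Theta$ is $Cd^{-k/4}$-Lipschitz as a map into $L^2(p)$.

For $d/2\le|x|^2\le2d$, the unconditioned variable $h_\Theta(x)$ is Gaussian with variance at least $2^{-k}$. Conditioning at most doubles probabilities, so $\mathbb E\,p(|g_\Theta|)\ge c$. Take $\theta=C\epsilon$ with $\epsilon=\varepsilon$ and $C$ large. By concentration, $q_\Theta\in\mathcal Q_\varepsilon$ with probability tending to one as $d\to\infty$.

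*The second moment.* Let $\Theta,\Theta'$ be independent. Write $g,g'$ for the corresponding functions, and $r=1+\theta g$, $r'=1+\theta g'$. Let $\Lambda,\Lambda'$ be the likelihood ratios of the two path laws with respect to the null. Girsanov's theorem gives
$$\mathbb E_p[\Lambda\Lambda']=z\,\mathbb E_\pi\exp\int_0^TW(Z_t)\,dt,$$
where
$$z=p(rr'),\qquad \pi=rr'p/z,\qquad W=\tfrac12\nabla\log r\cdot\nabla\log r',$$
and $\mathbb E_\pi$ refers to the stationary diffusion (2) for $\pi$. Here $|z-1|\le\theta^2$ and $\|W\|_\infty\le C\theta^2$. By comparison with $p$, the measure $\pi$ has spectral gap at least $1/9$.

By the Feynman–Kac formula and the spectral theorem, the last expectation is at most $e^{T\lambda}$, where
$$\lambda=\sup_{\pi(f^2)=1}\pi(Wf^2-|\nabla f|^2).$$
Put $W_0=W-\pi(W)$. For small $c_a$ we have $\|W_0\|_\infty\le1/18$. Splitting $f$ into its mean and a centred part of norm $y$ gives
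$$\lambda\le\pi(W)+\sup_{y\ge0}\big(2\|W_0\|_{L^2(\pi)}\,y-y^2/18\big)\le\pi(W)+18\,\pi(W^2).$$
Define $Y=p(\nabla g\cdot\nabla g')$ and $X=p((\nabla g\cdot\nabla g')^2)$. Since $\pi(W)=\theta^2Y/(2z)$, we conclude that
$$\mathbb E_p[\Lambda\Lambda']\le(1+\theta^2)\exp\big(T\theta^2|Y|+CT\theta^4X\big). \tag{16}$$

Given $\Theta'$, the variable $Y=-p(g\,L_pg')$ is odd in $\Theta$ and $Cd^{1/2-k/4}$-Lipschitz. Since $T\theta^2\le Cd^{1+2a}$ and $k>8a+6$, concentration gives $\mathbb Ee^{2T\theta^2|Y|}\to1$.

To bound $X$, fix $x\ne0$ and split both gradients into radial and tangential parts. By (15), the product of the radial parts has modulus at most $C/\sqrt d$. The tangential parts are bounded and independent, and their directions are uniform by rotation invariance. Hence $\mathbb E\exp\big(cd\,(\nabla g\cdot\nabla g')^2(x)\big)\le2$. Jensen's inequality in $x$ gives $\mathbb Ee^{cdX}\le2$. As $T\theta^4\le Cc_ad$, Hölder's inequality makes $\mathbb Ee^{2CT\theta^4X}$ arbitrarily close to one for small $c_a$.

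By Cauchy–Schwarz, the average of (16) over $\Theta,\Theta'$ is at most $5/4$ for small $c_a$ and large $d$. The mixture of the alternative path laws therefore has $\chi^2$-divergence at most $1/4$ from the null, and total variation distance at most $1/4$. For large $d$, the prior gives mass at most $1/4$ to the complement of $\mathcal Q_\varepsilon$. Every test thus has risk at least $1/2$. ∎

## 4 Applications to MCMC

We first measure what is lost by thinning, and then turn to samplers that run in discrete time.

### The cost of thinning

**Proposition 4.1.** *Let $p=\mathcal N(0,I_d)$, $\varepsilon\le1/10$ and $\Delta\ge1$. Every test based on $Z_\Delta,\dots,Z_{n\Delta}$ has risk at least $1/2$ over $\mathcal Q_\varepsilon$, unless $n\ge c\,e^{2\Delta/3}/d$. With independent observations, every test has risk at least $1$ for every $n$.*

Theorem 2.3 detects the same alternatives from an unthinned path of length $O(d)$ when $\varepsilon$ is fixed.

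In the rest of this section we observe a stationary chain $Z_0,\dots,Z_{n+1}$, and $\bar f=n^{-1}\sum_{t=1}^nf(Z_t)$.

### Barker and Gibbs samplers

Here the state space is general, and the assumptions of Section 2.1 are dropped. Let $K$ be a known proposal kernel with no mass on the diagonal, symmetric with respect to a reference measure. Barker's sampler for a positive density $q$ accepts a move from $x$ to $y$ with probability
$$\beta_q(x,y)=\frac{q(y)}{q(x)+q(y)}.$$
The random-scan Gibbs sampler on $\{0,1\}^d$ is an example. Write $P_q$ for the transition kernel. Let
$$\Phi=\inf_{0<p(E)\le1/2}\frac1{p(E)}\int_EP_p(x,E^c)\,dp$$
be the conductance of the correct sampler. The test draws its own proposals $Y_t\sim K(Z_t,\cdot)$ and computes
$$D=\frac1n\sum_{t=1}^n\Big(2\beta_p(Z_t,Y_t)^2-\mathbf 1\{Z_{t+1}\ne Z_t\}\Big).$$
The acceptance rate plays the part of a Bayes risk for squared loss, as the nearest-neighbour error does in Cover and Hart (1967).

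**Theorem 4.2.** *If $n\ge C/(\delta\Phi^4\varepsilon^4)$, the test that accepts when $D\le\Phi^2\varepsilon^2/4$ certifies at $(\varepsilon,\delta)$ over the Barker samplers of all positive densities $q$.*

For a strongly log-concave target with bounded condition number, a Gaussian random walk with the usual step size has $\Phi\gtrsim d^{-1/2}$. Andrieu et al. (2024) prove this for the Metropolis rule, and Barker's rule accepts with at least half the Metropolis probability. In that case $O(d^2/\varepsilon^4)$ steps suffice for fixed $\delta$.

### Random-walk Metropolis against any reversible acceptance rule

Return to the assumptions of Section 2.1. The sampler proposes $x+\xi$, with $\xi\sim\mathcal N(0,2hI)$ and $h\in(0,1)$ known. It accepts with an unknown probability $a(x,x+\xi)$. We assume only that the resulting chain is stationary and reversible. The correct sampler has $a(x,y)=\min\{1,p(y)/p(x)\}$.

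Let $\tilde s$ now be the projection of $s$ onto the ball of radius $h^{-1/2}$. Put $\ell=d+\log(1/h)$ and
$$U_t^\pm=Z_{t\pm1}-Z_t-h\tilde s(Z_t),\qquad D'=\frac1n\sum_{t=1}^n\Big(\frac{U_t^+\cdot U_t^-}{h^2}+\ell\,\mathbf 1\{Z_{t+1}=Z_t\}+|s-\tilde s|(Z_t)\Big).$$

**Theorem 4.3.** *Let $\gamma=c\varepsilon^2/\kappa^2$. If $\ell\sqrt{hd}\le c\delta\gamma$ and $n\ge Cd/(\delta h^2\gamma^2)$, the test that accepts when $D'\le\gamma$ certifies at $(\varepsilon,\delta)$ over all such samplers.*

Both $1/h$ and $n$ can be taken polynomial in $d$, $\kappa$, $1/\varepsilon$ and $1/\delta$. We do not claim that these exponents are optimal.

## Appendix: Proofs for Section 4

**Proof of Proposition 4.1.** Let $q_j=(1+\frac12\sin(jx_1))\,p$ for integers $j\ge1$. Then
$$\mathrm{TV}(q_j,p)\ge\tfrac14\,p(\sin^2(jx_1))=\tfrac18(1-e^{-2j^2})>\tfrac1{10}.$$
For $n$ independent observations and $j$ uniform on $\{1,\dots,N\}$, the second moment of the mixture likelihood ratio is at most
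$$N^{-2}\sum_{j,j'\le N}\big(1+\tfrac18e^{-(j-j')^2/2}\big)^n.$$
This tends to $1$ as $N\to\infty$, which proves the second assertion.

Now let $\frac12\le q/p\le\frac32$. By the min–max principle, the eigenvalues $\lambda_i$ of $-L_q$ are at least one third of the corresponding Ornstein–Uhlenbeck eigenvalues. The density of $(Z_0,Z_\Delta)$ with respect to $q\otimes q$ therefore has second moment
$$\sum_ie^{-2\Delta\lambda_i}\le(1-e^{-2\Delta/3})^{-d}.$$
By the chain rule and Jensen's inequality, the Kullback–Leibler divergence of the thinned sample from $q^{\otimes n}$ is at most $Cnd\,e^{-2\Delta/3}$. If $n<c\,e^{2\Delta/3}/d$, Pinsker's inequality bounds the total variation distance by $1/4$. This holds under the null and under every alternative, so the risk is at least $1-\frac14-\frac14$. ∎

The remaining proofs use a discrete form of Lemma 3.1. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $PF(x)=\int F(x,y)\,P(x,dy)$.

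**Lemma A.1.** *Let $Z$ be a stationary reversible chain with kernel $P$, and let $F(x,y)=-F(y,x)$. For every event $\mathcal A$ of positive probability,*
$$\|\overline{PF}\|_2\le\frac{2\|F(Z_0,Z_1)\|_2}{\sqrt n},\qquad \big|\mathbb E[\overline{PF}\mid\mathcal A]\big|\le\frac{2\|F(Z_0,Z_1)\|_2}{\sqrt{n\,\mathbb P(\mathcal A)}}.$$

*Proof.* By antisymmetry,
$$2n\,\overline{PF}=\sum_{t=1}^n\big(PF(Z_t)-F(Z_t,Z_{t+1})\big)+\sum_{t=1}^n\big(PF(Z_t)-F(Z_t,Z_{t-1})\big)+F(Z_n,Z_{n+1})-F(Z_0,Z_1).$$
The two sums are a forward and a backward martingale. Each has norm at most $\sqrt n\,\|F(Z_0,Z_1)\|_2$, which gives the first bound. The second follows by Cauchy–Schwarz. ∎

**Proof of Theorem 4.2.** Put $\gamma=\Phi^2\varepsilon^2/4$ and $G=2\,\overline{K((\beta_p-\beta_q)^2)}$. The statistic $D$ differs from $\overline{K(2\beta_p^2-\beta_q)}$ by an average of bounded martingale differences. Moreover,
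$$2\beta_p^2-\beta_q=2(\beta_p-\beta_q)^2+\beta_q\,(4\beta_p-2\beta_q-1),$$
and the last factor is bounded and antisymmetric. Lemma A.1 gives $\|D-G\|_2\le C/\sqrt n$. Hence $\mathcal G=\{|D-G|\le\gamma\}$ has probability at least $1-\delta/2$. Under the null $G=0$, which proves the level.

Let $\mathcal A\subset\mathcal G\cap\{\text{accept}\}$ have probability greater than $\delta/4$. Put $r=d\mu_{\mathcal A}/dp$ and $F(x,y)=\operatorname{sign}(r(x)-r(y))$. On $\mathcal A$ we have $G\le2\gamma$, so $\overline{P_pF}\le\overline{P_qF}+\sqrt\gamma$. Lemma A.1 then gives $\mu_{\mathcal A}(P_pF)\le2\sqrt\gamma=\Phi\varepsilon$.

On the other hand, let $m$ be a median of $r$ under $p$. Reversibility of $P_p$ and integration over the level sets of $r$ give
$$\mu_{\mathcal A}(P_pF)=\tfrac12\iint|r(x)-r(y)|\,p(dx)P_p(x,dy)\ge\Phi\,p(|r-m|)\ge\Phi\,\mathrm{TV}(\mu_{\mathcal A},p).$$
Lemma 3.2 completes the proof. ∎

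**Proof of Theorem 4.3.** Write $a=a(x,x+\xi)$, and define
$$b(x)=h^{-1}\mathbb E_\xi[a\,\xi],\qquad \eta(x)=\mathbb E_\xi[1-a],\qquad G=\overline{|b-\tilde s|^2+\ell\eta+|s-\tilde s|}.$$
With $u_t=h(b-\tilde s)(Z_t)$, we have
$$U_t^+\cdot U_t^--|u_t|^2=(U_t^+-u_t)\cdot U_t^-+u_t\cdot(U_t^--u_t).$$
The two terms are a forward and a backward martingale difference. The conditional covariances of $U_t^\pm$ given $Z_t$ are at most $2hI$, and $\mathbb E|U_t^\pm|^2\le6hd$. Each term thus has second moment at most $12h^2d$. The variables $\mathbf 1\{Z_{t+1}=Z_t\}-\eta(Z_t)$ are also martingale differences, and $\ell\le1/h$. Therefore $\|D'-G\|_2\le C\sqrt d/(h\sqrt n)$, and $\mathcal G=\{|D'-G|\le\gamma/2\}$ has probability at least $1-\delta/2$.

*Level.* For the correct sampler, Taylor's formula gives
$$1-a\le|s\cdot\xi|+\tfrac12|\xi|^2,\qquad \big|a-1-\min(0,s\cdot\xi)\big|\le\tfrac12|\xi|^2+\tfrac12(s\cdot\xi)^2.$$
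Also $\mathbb E_\xi[\xi\min(0,s\cdot\xi)]=hs$, and $|\mathbb E_\xi[\xi Y]|\le\sqrt{2h}\,\|Y\|_2$ for scalar $Y$. Hence $|b-s|\le C\sqrt h\,(d+|s|^2)$. Further, $|s-\tilde s|\le\sqrt h\,|s|^2$, and $p(|s|^4)\le Cd^2$ by (11).

Combining these bounds gives $\mathbb EG\le C\ell\sqrt{hd}$. By Markov's inequality, $G\le\gamma/2$ with probability at least $1-\delta/2$. The test therefore accepts with probability at least $1-\delta$.

*Soundness.* For $\phi\in\mathcal B$, consider the antisymmetric function
$$F(x,y)=\frac{(\phi(x)+\phi(y))\cdot(y-x)}{2h}+\operatorname{div}\phi(x)-\operatorname{div}\phi(y).$$
It satisfies $\|F(Z_0,Z_1)\|_2\le C\sqrt{d/h}$. Write $F(x,x+\xi)=\phi(x)\cdot\xi/h+F_0$. Gaussian integration by parts gives $\mathbb E_\xi F_0=\operatorname{div}\phi(x)$. Moreover, $|F_0|\le|\xi|^2/(2h)+2\sqrt d$, so the chi-square tail bound gives $\mathbb E_\xi(|F_0|-C\ell)_+\le h$. Consequently
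$$|PF-\phi\cdot b-\operatorname{div}\phi|=\big|\mathbb E_\xi[(1-a)F_0]\big|\le C\ell\eta+h.$$
Since $2\phi\cdot(s-b)-|\phi|^2\le|\tilde s-b|^2+2|s-\tilde s|$, we obtain
$$\overline{2\mathcal T_p\phi-\Gamma(\phi)}\le CG+2h+2\,\overline{PF}.$$

Let $\mathcal A\subset\mathcal G\cap\{\text{accept}\}$ have probability greater than $\delta/4$. On $\mathcal A$ we have $G\le2\gamma$. Since $h\le\gamma$, Lemma A.1 gives $S_1^2(\mu_{\mathcal A})\le C\gamma$. Theorem 2.1 and Lemma 3.2 complete the proof. ∎
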